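# How Many Rounds of Bootstrapping? A Doubly Logarithmic Law for Preference Learning with Discrete Linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapping a language model from preferences alternates between labeling a batch of comparisons and refitting a reward model (RM). We ask how many such rounds are needed to keep the number of labels polynomial. Consider Bradley–Terry labels from a linear RM of dimension below $n$ that takes at most $n$ well-separated values on each prompt. We show that $2\lceil\log_2\log_2 n\rceil$ rounds recover the exact ranking of all responses on most prompts, with a number of labels polynomial in $n$ and in the logarithm of the RM's norm. Conversely, every learner with such a budget needs $\Omega(\log\log n)$ rounds. With a fixed number $M\ge2$ of rounds, the label complexity is $\exp((\log n)^{1+\Theta(1/M)})$. For token-level RMs with horizon $H$, bounded scalar features and weights, and integer rewards, the number of rounds needed for $\mathrm{poly}(H)$ labels lies between $(1-o(1))\log\log H/\log\log\log H$ and $O(\log\log H)$. The upper bounds need separated reward values and a free choice of the compared pair, and they do not bound computation. The lower bounds hold for all learners.

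## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits an RM to comparisons and optimizes a policy against it (Christiano et al. 2017; Ouyang et al. 2022). Iterative RLHF repeats this process, so that earlier labels decide which responses are compared next (Xiong et al. 2024). Labels within a round can be collected in parallel, but rounds must run in sequence.

Jia (2025) analyzes such a loop, called preference-based policy optimization (PbPO). Its regret is $\widetilde O(\kappa d\sqrt K)$ for sequence-level RMs and $\widetilde O(\kappa dH^{3/2}\sqrt K)$ for token-level RMs. The coefficient $\kappa$ is exponential in the reward range, and hence in the horizon $H$ for token-level RMs. Bounds of this form do not explain why iteration is needed, because one batch suffices when $\mathrm{poly}(\kappa)$ labels are allowed (Zhan et al. 2024). A fully sequential learner can avoid $\kappa$ (Chen et al. 2025). The batched version of PbPO used in practice lies between these extremes.

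We study what each additional round buys. PbPO explores so as to cover the *linear* functions of the features. Our algorithm covers *polynomials* in the reward models that remain plausible. One round of labels collapses the dimension of this polynomial space, which lets the next round afford a much higher degree. A matching construction hides the best response behind a sequence of addresses, and each round reveals only one of them.

Our contributions, summarized in Table 1, are as follows.

1. For RMs with separated values, we give an algorithm that uses doubly logarithmically many rounds and polynomially many labels, with no dependence on $\kappa$ or on the number of responses.
2. We prove that no constant number of rounds achieves polynomial label complexity. For sequence-level RMs with separated values, our bounds on the number of rounds match up to a constant factor.
3. For token-level RMs with integer rewards, we determine the number of rounds up to a factor $O(\log\log\log H)$. The hard instances have one prompt, a binary vocabulary, binary scalar features and weights in $\{-1,0,1\}$.

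| | Sequence-level RM | Token-level RM |
|---|---|---|
| Rounds for polynomial labels, upper bound | $O(\log\log n)$ | $O(\log\log H)$ |
| Rounds for polynomial labels, lower bound | $\Omega(\log\log n)$ | $\Omega(\log\log H/\log\log\log H)$ |
| Labels for fixed $M\ge2$, upper bound | $n^{O((\log n)^{1/\lfloor M/2\rfloor})}$ | $H^{O((\log H)^{1/\lfloor M/2\rfloor})}$ |
| Labels for fixed $M\ge2$, lower bound | $n^{\Omega((\log n/\log\log n)^{1/(M-1)})}$ | $H^{\Omega((\log H/\log\log H)^{1/(M-1)})}$ |

*Table 1: Rounds and labels at constant accuracy. Sequence-level: dimension below $n$, at most $n$ values per prompt spaced at least $1$ apart, and norm at most $2^n$. Token-level: scalar features and weights in $[-1,1]$, and integer rewards.*

## 2 Problem Formulation

A prompt $x$ is drawn from an unknown distribution $\mu$ on a countable set. Responses come from a finite set $\mathcal Y$, such as all token sequences of length $H$. A policy $\pi$ maps each prompt to a distribution on $\mathcal Y$, and all policies are allowed. Its value under the true RM $r^\star$ is $J(\pi)=\mathbb E_{x\sim\mu,\,y\sim\pi(x)}[r^\star(x,y)]$.

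**Preference feedback.** Comparing $y^0$ with $y^1$ on prompt $x$ returns an independent label $o\in\{0,1\}$ with
$$\mathbb P(o=1\mid x,y^0,y^1)=\sigma\big(r^\star(x,y^0)-r^\star(x,y^1)\big),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$

**Rounds.** In each of its $M$ rounds, a learner draws fresh prompts and chooses one pair of responses for each. It receives the labels at the end of the round. Its choices may be randomized and may depend on all earlier rounds. It knows the feature map and has unlimited computation.

**Optimization objective.** We measure a policy by
$$\mathrm{err}(\pi)=\mathbb P_{x\sim\mu,\,y\sim\pi(x)}\Big(r^\star(x,y)<\max_{y'}r^\star(x,y')\Big),\qquad \mathrm{gap}(\pi)=\max_{\pi'}J(\pi')-J(\pi).$$
In the episodic version, each episode supplies at most one label and the deployed policy $\pi^k$ depends only on completed rounds. Then $\mathrm{Regret}(K)=\sum_{k\le K}\mathrm{gap}(\pi^k)$.

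**Notations.** The sign of a number lies in $\{-1,0,1\}$. Two RMs *rank a set of responses identically* on $x$ if their reward differences have the same sign for every pair in the set. We write $[m]=\{1,\dots,m\}$, and $\widetilde O$ hides logarithmic factors. Logarithms are natural unless a base is shown.

## 3 Preference-Based Policy Optimization in Few Rounds

### 3.1 Sequence-Level Reward Model

**Assumption 1 (Linearity, boundedness and realizability).** Let $r_\theta(x,y)=\langle\theta,\phi(x,y)\rangle$, where $\phi(x,y)\in\mathbb R^d$ and $\|\phi(x,y)\|_2\le1$. We have $r^\star=r_{\theta^\star}$ for some $\|\theta^\star\|_2\le B$.

**Assumption 2 (Separated values).** There are known $V\in\mathbb N$ and $\Delta\in(0,1]$ such that, on every prompt, $r^\star(x,\cdot)$ takes at most $V$ values and distinct values differ by at least $\Delta$.

Assumption 1 is the model of Jia (2025), and Assumption 2 is an additional restriction. It holds for integer scores and for RMs with fixed-point features and weights. Given $\Delta$, one can always take $V=\lfloor 2B/\Delta\rfloor+1$. The values themselves are unknown and may vary with the prompt. Let $\Theta$ be the set of parameters that satisfy both assumptions.

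#### Algorithm

For $\mathcal R\subseteq\Theta$ and a prompt $x$, let $\mathcal P_s(\mathcal R,x)$ be the linear span of the functions
$$y\mapsto r_{\theta_1}(x,y)\cdots r_{\theta_t}(x,y),\qquad 0\le t\le s,\quad\theta_1,\dots,\theta_t\in\mathcal R.$$
The empty product is the constant $1$. Write $h_s(\mathcal R,x)$ for the dimension of this space.

A *design* for the space is a set of $h_s(\mathcal R,x)$ responses on which no nonzero member vanishes identically. To obtain one, write a basis as the rows of a matrix with columns indexed by $\mathcal Y$, and select a maximal independent set of columns.

> **Algorithm 1: PbPO with polynomial exploration**
>
> **Input:** rounds $M$, batch size $m$, integers $n\ge\max\{d+1,V,4\}$ and $c\ge2$, slack $\zeta>0$. Set $\mathcal R_0=\Theta$.
>
> **For** $j=1,\dots,M$:
>
> **Step 1 (exploration).** For each prompt $x$, let $s_j(x)$ be the largest $s\in[n]$ with $h_s(\mathcal R_{j-1},x)\le n^c$. Fix a design $Z_j(x)$ for $\mathcal P_{s_j(x)}(\mathcal R_{j-1},x)$. Draw $m$ prompts. For each, compare two independent uniform elements of its design.
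>
> **Step 2 (confidence set).** Let $\mathcal L_j(\theta)$ be the log-likelihood of these $m$ labels. Set
> $$\mathcal R_j=\Big\{\theta\in\mathcal R_{j-1}:\ \mathcal L_j(\theta)\ge\sup_{\theta'\in\mathcal R_{j-1}}\mathcal L_j(\theta')-\zeta\Big\}.$$
>
> **Output:** any $\hat\theta\in\mathcal R_M$ and a policy $\hat\pi$ that is greedy for $r_{\hat\theta}$.

The degree $s_j(x)$ exists because $h_1\le d+1\le n$. Step 2 uses the likelihood confidence sets of PbPO. Step 1 differs from PbPO in using polynomials and in drawing both responses from the design.

After a round, the surviving RMs are constant on each of the at most $V$ groups of tied responses in a typical design. Every polynomial in these RMs is then constant on those groups too. The dimension therefore falls from as much as $n^c$ to at most $V$, which leaves room to raise the degree.

#### Learning Guarantee

**Theorem 1 (Upper bound with sequence-level RM).** Suppose Assumptions 1 and 2 hold. Let $M\ge2$, $\delta\in(0,1)$, and
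$$c\ge4(\log_2n)^{1/\lfloor M/2\rfloor},\qquad \zeta=1+2\log\frac M\delta+2d\log\Big(1+\frac{8Bm}\Delta\Big).$$
With probability at least $1-\delta$, the RMs $r_{\hat\theta}$ and $r^\star$ rank all of $\mathcal Y$ identically outside a set of prompts of measure at most
$$\epsilon=\frac{50\,M\,d\,n^{2c}\,\zeta}{m\Delta^2}.$$
In particular, $\mathrm{err}(\hat\pi)\le\epsilon$ and $\mathrm{gap}(\hat\pi)\le2B\epsilon$.

**Corollary 1 (Sample complexity and regret).** Under Assumptions 1 and 2, take $c=8$ and $M=2\lceil\log_2\log_2n\rceil$. Then $\widetilde O(d^2n^{16}/(\Delta^2\epsilon))$ labels give $\mathrm{err}(\hat\pi)\le\epsilon$ with high probability. The same number of rounds gives, with high probability,
$$\mathrm{Regret}(K)=\widetilde O\big(Bdn^8\sqrt K/\Delta\big).$$

We have not optimized the degree of the polynomial. To state the lower bounds, define
$$\Lambda(M,\rho)=(4\rho)^{M-1}\big\lceil2M\log_2(4\rho)\big\rceil .$$

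**Theorem 2 (Lower bound with sequence-level RM).** Let $M,\rho\ge2$ be integers and let $\log_2n\ge3\Lambda(M,\rho)$. There is a single-prompt feature map with $d<n$ for which the following holds. For every $M$-round learner with at most $n^{\rho/4}/18$ labels, some $\theta^\star$ satisfying Assumptions 1 and 2 with $V=n$, $\Delta=1$ and $B=n^M$ gives
$$\mathbb P\big(\mathrm{err}(\hat\pi)\ge\tfrac12\ \text{ and }\ \mathrm{gap}(\hat\pi)\ge1\big)\ge\tfrac13 .$$

Consider all instances with $d<n$, $V\le n$, $\Delta=1$ and $B\le2^n$. Call a learner *successful* if it achieves $\mathrm{err}(\hat\pi)\le1/4$ with probability at least $3/4$ on each of them. Let $M^\star(n,C)$ be the least number of rounds of a successful learner with $n^C$ labels.

**Corollary 2 (Round complexity).** For every fixed integer $C\ge25$, as $n\to\infty$,
$$(1-o(1))\frac{\log\log n}{\log(20C)}\ \le\ M^\star(n,C)\ \le\ (2+o(1))\frac{\log\log n}{\log(C/10)}.$$
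For fixed $M\ge2$, the least number of labels of a successful $M$-round learner lies between
$$n^{\Omega((\log n/\log\log n)^{1/(M-1)})}\qquad\text{and}\qquad n^{O((\log n)^{1/\lfloor M/2\rfloor})}.$$

**Remark 1.** The need for several rounds comes from preference feedback. With numerical rewards and unit-variance noise, the instances of Theorem 2 are solved in one round with polynomially many observations, by sampling a barycentric spanner (Awerbuch and Kleinberg 2008).

**Remark 2.** When $M$ grows, the norm $n^M$ in Theorem 2 is slightly superpolynomial. Corollary 2 therefore concerns budgets polynomial in $n$ and $\log B$. The next subsection treats budgets that may also be polynomial in the reward range.

### 3.2 Token-Level Reward Model

A response is now a token sequence $(a_1,\dots,a_H)$, with states $s_h=(x,a_1,\dots,a_{h-1})$.

**Assumption 3 (Token-level RM with separated values).** We have $r^\star(x,y)=\sum_{h=1}^H\langle\theta_h^\star,\phi(s_h,a_h)\rangle$, where $\phi(s_h,a_h)\in\mathbb R^d$, $\|\phi(s_h,a_h)\|_2\le1$ and $\|\theta^\star_h\|_2\le B$. On each prompt, distinct total rewards differ by at least a known $\Delta\in(0,1]$.

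#### Algorithm

Run Algorithm 1 on the concatenated features divided by $\sqrt H$, with dimension $dH$, norm bound $BH$, and
$$V=\lfloor2BH/\Delta\rfloor+1,\qquad n=\max\{dH+1,V,4\}.$$

#### Learning Guarantee

**Theorem 3 (Upper bound with token-level RM).** Under Assumption 3, let $M$ and $c$ be as in Theorem 1. Then
$$\widetilde O\big(M^2Bd^2H^3n^{2c}/(\Delta^2\epsilon)\big)$$
labels in $M$ rounds give $\mathrm{gap}(\hat\pi)\le\epsilon$ with high probability. In particular, $2\lceil\log_2\log_2n\rceil$ rounds suffice with $\mathrm{poly}(d,B,H,1/\Delta,1/\epsilon)$ labels.

**Theorem 4 (Lower bound with token-level RM).** Let $M,\rho\ge2$ be integers, let $\log_2H\ge(3M+1)\Lambda(M,\rho)$, and put $N_0=H^{\rho/(4M)}/18$. There is a single-prompt feature map with binary vocabulary, $d=1$ and features in $\{0,1\}$ for which the following hold.

1. Every $M$-round learner with at most $N_0$ labels has $\mathbb P(\mathrm{gap}(\hat\pi)\ge1)\ge1/3$ for some $\theta^\star\in\{-1,0,1\}^H$.
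2. For $K\le N_0$, every $M$-round learner has $\mathbb E[\mathrm{Regret}(K)]\ge K/3$ for some such $\theta^\star$.

These instances satisfy Assumption 3 with $d=B=\Delta=1$. They also belong to the unrestricted token-level model of Jia (2025), so the lower bound applies there.

**Corollary 3 (Round complexity with token-level RM).** Let $d=B=\Delta=1$, and require $\mathrm{gap}(\hat\pi)\le1/2$ with probability at least $3/4$. A polynomial budget suffices with $O(\log\log H)$ rounds. Every budget $H^C$ with fixed $C$ needs at least $(1-o(1))\log\log H/\log\log\log H$ rounds. For fixed $M\ge2$, the label complexity obeys the token-level bounds in Table 1.

## 4 Related Work

**RLHF and the reward range.** Zhan et al. (2024) collect preferences in one batch at a cost polynomial in $\kappa$. Di, He and Gu (2025), Zhang et al. (2026) and Ben Yahmed, Abeille and Calauzènes (2026) move $\kappa$ to lower-order regret terms. Chen et al. (2025) obtain polynomial dependence on the reward range. These four algorithms adapt after every label, and they do not need Assumption 2. Kim et al. (2026) obtain logarithmically many iterations for on-policy preference learning, with batch sizes governed by coverage.

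**Optimization from comparisons.** The closest work is that of Cohen-Addad et al. (2025), who maximize a linear function over an arbitrary set family using exact comparisons. Their sieve, based on Kane et al. (2017), takes $O(\log|\mathcal Y|)$ iterations, which is linear in $H$ here. For bounded integer weights, they give a sequential algorithm that turns ties into linear constraints. We borrow this use of ties and apply it to polynomials. They also note an exponential non-adaptive lower bound for weighted cuts. We know of no earlier result that rules out every constant number of rounds when the dimension and reward range are polynomial.

**Limited adaptivity.** Doubly logarithmic round bounds also occur in parallel maximum finding (Valiant 1975) and batched bandits (Perchet et al. 2016; Gao et al. 2019). There, one round of exploration already has polynomial cost, and further rounds improve the polynomial. Here the rounds decide whether the cost is polynomial at all.

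**Techniques.** Counting polynomials on sets with few inner products goes back to Delsarte, Goethals and Seidel (1977) and Frankl and Wilson (1981). Lemma 1 is an elementary, weaker form of Macaulay's (1927) growth bound for Hilbert functions. Nie and Wang (2015) use Hilbert functions to bound low-degree closures of point sets. Proposition 1 is a standard likelihood argument (Zhang 2006). The lower bound uses the polynomial designs of Nisan and Wigderson (1994), and its round-by-round hiding follows the pattern of Nemirovski (1994).

## 5 Conclusion

For linear RMs with separated values, doubly logarithmically many rounds of preference data remove the exponential dependence on the reward range, and no constant number of rounds achieves polynomial label complexity. We do not know whether the upper bound holds without separation. Also open are the exact exponent for fixed $M\ge3$, the factor $\log\log\log H$ in the token-level bounds, and which response spaces admit an efficient implementation.

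## Appendix A: Proofs for the Sequence-Level Reward Model

Let $\mathrm{Bad}_j(\theta)$ be the set of prompts $x$ on which $r_\theta$ and $r^\star$ do not rank $Z_j(x)$ identically.

**Proposition 1 (Confidence).** With probability at least $1-\delta$, for every $j\in[M]$ we have $\theta^\star\in\mathcal R_j$ and
$$\mu(\mathrm{Bad}_j(\theta))\le\eta:=\frac{50n^{2c}\zeta}{m\Delta^2}\qquad\text{for all }\theta\in\mathcal R_j.$$

*Proof.* Condition on the rounds before $j$. The $m$ observations of round $j$ are then independent and identically distributed. Let $p(\theta)$ be the probability that the reward difference of a sampled pair has different signs under $\theta$ and $\theta^\star$.

On such a pair, Assumption 2 makes the two label probabilities differ by at least $\sigma(\Delta)-1/2\ge\Delta/5$. For two distributions at total variation distance $\tau$, we have $\sum_o\sqrt{P(o)P'(o)}\le1-\tau^2/2$. Therefore
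$$\mathbb E\exp\Big(\tfrac12\big(\mathcal L_j(\theta)-\mathcal L_j(\theta^\star)\big)\Big)\le\Big(1-\frac{p(\theta)\Delta^2}{50}\Big)^m\le\exp\Big(-\frac{mp(\theta)\Delta^2}{50}\Big).$$

Take a net inside $\Theta$ of Euclidean radius $\Delta/(4m)$ and size at most $(1+8Bm/\Delta)^d$. Replacing $\theta$ by its net point changes each reward difference by at most $\Delta/(2m)$. By separation, no sign changes, so $p(\theta)$ is unchanged. Since $\log\sigma$ is $1$-Lipschitz, $\mathcal L_j(\theta)$ changes by at most $1$.

Apply Markov's inequality and a union bound over the net. With probability at least $1-\delta/M$,
$$\mathcal L_j(\theta)-\mathcal L_j(\theta^\star)+\frac{mp(\theta)\Delta^2}{25}\le\zeta\qquad\text{for all }\theta\in\Theta.\tag{1}$$
Assume (1) for all $j$. By induction, $\theta^\star\in\mathcal R_j$. Every $\theta\in\mathcal R_j$ then has $\mathcal L_j(\theta)\ge\mathcal L_j(\theta^\star)-\zeta$, so (1) gives $p(\theta)\le50\zeta/(m\Delta^2)$. Finally, $|Z_j(x)|\le n^c$ implies $p(\theta)\ge n^{-2c}\mu(\mathrm{Bad}_j(\theta))$. ∎

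**Proof of Theorem 1.** Work on the event of Proposition 1. For each $j\in[M-1]$, choose a basis of the linear span of $\mathcal R_j$ consisting of at most $d$ elements of $\mathcal R_j$. Let $E_j$ be the union of $\mathrm{Bad}_j(\theta)$ over this basis. The set
$$E=E_1\cup\dots\cup E_{M-1}\cup\mathrm{Bad}_M(\hat\theta)$$
has measure at most $Md\eta=\epsilon$. Fix $x\notin E$ and omit it from the notation.

*Step 1: a round collapses the dimension.* Let $j\in[M-1]$. Partition $Z_j$ into at most $V$ groups by the value of $r^\star$. Each chosen basis RM is constant on each group. By linearity, so is every RM in $\mathcal R_j$, and hence every member of $\mathcal P_{s_j}(\mathcal R_j)$.

Restriction to $Z_j$ is injective on $\mathcal P_{s_j}(\mathcal R_{j-1})$, which contains $\mathcal P_{s_j}(\mathcal R_j)$. Thus
$$h_{s_j}(\mathcal R_j)\le n.\tag{2}$$
With $s_0=1$, this also holds for $j=0$.

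*Step 2: the degree reaches $n$.* Put $\ell=\log_2n$ and $p=\lfloor M/2\rfloor$. The degrees $s_j$ are nondecreasing because the confidence sets shrink. Suppose that $s_M<n$. By (2) and Lemma 1, for $0\le j<M$,
$$s_{j+1}\ge cs_j,\qquad\text{and}\qquad s_{j+1}\ge\big\lfloor(s_j/\ell)^{c-1}\big\rfloor\ \text{ if }s_j\ge2\ell .$$
The first inequality gives $s_p\ge c^p\ge4^p\ell$. Set $v_j=\log_2(s_j/\ell)$. For $p\le j<M$ we have $v_j\ge2p$, and the second inequality gives
$$v_{j+1}\ge(c-1)v_j-1-\log_2\ell .$$
Since $c/2-1\ge2\ell^{1/p}-1\ge1+2(\log\ell)/p$, we also have
$$(c/2-1)v_j\ge2p+4\log\ell\ge1+\log_2\ell .$$
Hence $v_{j+1}\ge(c/2)v_j$. It follows that $v_{2p}\ge(c/2)^p\ge\ell$, so $s_{2p}\ge2^\ell=n$. This contradiction proves $s_M=n$.

*Step 3: the design determines the ranking.* Define $F(y)=(r^\star(y),r_{\hat\theta}(y))\in\mathbb R^2$. The two RMs rank $Z_M$ identically, so $F(Z_M)$ has at most $V$ points.

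Suppose $F(y)\notin F(Z_M)$ for some response $y$. For each point of $F(Z_M)$, choose an affine function on $\mathbb R^2$ that vanishes at that point but not at $F(y)$. Multiply these functions and compose with $F$. The result belongs to $\mathcal P_n(\mathcal R_{M-1})$, because $V\le n$ and $\theta^\star,\hat\theta\in\mathcal R_{M-1}$. It vanishes on $Z_M$ but not at $y$, which contradicts the definition of a design.

Every response therefore has the same two rewards as some element of $Z_M$. The two RMs rank all of $\mathcal Y$ identically. ∎

**Proof of Corollary 1.** The chosen $M$ gives $(\log_2n)^{1/\lfloor M/2\rfloor}\le2$, so $c=8$ is admissible. Solving for $m$ in Theorem 1 gives the label bound.

For regret, take $m=\lceil dn^8\sqrt K/\Delta\rceil$ and deploy $\hat\pi$ after the first $Mm$ episodes. The regret is at most $2BMm+2BK\epsilon$, which has the stated order. If $Mm>K$, the first term alone bounds it. ∎

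For the lower bounds, fix an integer $L\ge2$ and put $Q=2^L$. A *name of depth $M$* is an element of $[Q]^M\times\{0,1\}$. We call its first $M$ entries *addresses*.

**Definition 1 (Gated game).** A gated game of depth $M$, width $w$ and weight $W$ assigns a feature $\psi(y)\in\{0,1\}^w$ to each name $y$, and an integer vector $\theta(z)\in[-W,W]^w$ to each secret name $z$. The payoff $g_z(y)=\langle\theta(z),\psi(y)\rangle$ must satisfy two conditions.

- **(G1)** The unique maximizer of $g_z$ is $z$.
- **(G2)** For each $j\in[M]$, if neither $y$ nor $y'$ begins with $(z_1,\dots,z_j)$, then the sign of $g_z(y)-g_z(y')$ is determined by $y$, $y'$ and $(z_1,\dots,z_j)$.

The game *has $V$ values* if each $g_z$ takes at most $V$ values. Its width can be increased by adding zero coordinates.

**Proposition 2 (Gated games are hard).** Take a gated game of depth $M$. Draw $z$ uniformly and set $r^\star=Lg_z$. For every $M$-round learner with at most $N\le Q/18$ labels,
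$$\mathbb P\big(\hat\pi(z)\le1/2\big)\ge1/3 .$$
On this event, $\mathrm{err}(\hat\pi)\ge1/2$ and $\mathrm{gap}(\hat\pi)\ge1$.

*Proof.* Call a comparison in round $j$ a *hit* if one of its names begins with $(z_1,\dots,z_j)$. Consider an auxiliary labeler that tosses a fair coin on hits and ties, and otherwise prefers the name with higher payoff.

By (G2), its answers through round $j$ depend on the secret only through $(z_1,\dots,z_j)$. In the auxiliary run, the queries of round $j$ are therefore independent of $z_j$. The expected total number of hits is at most $2N/Q$.

Couple the true and auxiliary runs until their first differing label. On a non-hit that is a tie, the label distributions agree. On any other non-hit, the reward difference has magnitude at least $L$, so the labels differ with probability at most $e^{-L}\le1/Q$. The runs thus coincide except with probability at most $3N/Q\le1/6$.

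In the auxiliary run, the last bit of $z$ is uniform given the addresses and $\hat\pi$. At least one of the two possible secrets has mass at most $1/2$ under $\hat\pi$. The event therefore has probability at least $1/2$ in the auxiliary run and at least $1/3$ in the true run. By (G1) and integrality, every other name loses at least $L\ge2$ in reward. ∎

**Proposition 3 (Small gated games).** Let $M,\rho\ge2$ and $a\ge2M\log_2(4\rho)$ be integers. Put
$$D=2^{a(4\rho)^{M-1}},\qquad L=\rho\log_2D,\qquad Q=D^\rho .$$
There is a gated game of depth $M$, width $D$ and weight $D^{3M-2}$ with $D^3$ values. Moreover, $M,L\le D^{1/8}$.

*Proof.* Let $w_1=2^a$ and $w_{j+1}=w_j^{4\rho}$. Then $w_M=D$, and $w_j\le D^{1/8}$ for $j<M$. Since $a\ge12$,
$$4L=(4\rho)^Ma\le2^{a/2}a<w_1 .$$
Also $M\le a\le w_1$, which proves the last claim.

Lemma 2 gives a game of depth $1$ whose width, weight and number of values can all be taken to be $w_1$. For $j=1,\dots,M-1$, apply Lemma 3 with
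$$w=w_j,\qquad q=w_j^\rho,\qquad t=(4\rho)^{M-j}.$$
Its hypotheses hold because $q\ge w^2$, $t\le L<w$, $w^t=D$ and $q^t=Q$.

The new width is $q^4=w_{j+1}$. The weight is multiplied by $D^2w_j^4\le D^3$, and the number of values increases by $D^2w_j$. The final weight is at most $w_1D^{3(M-1)}\le D^{3M-2}$. The final number of values is at most $MD^{2+1/8}\le D^3$. ∎

**Proof of Theorem 2.** Take
$$a=\Big\lfloor\frac{\log_2n}{3(4\rho)^{M-1}}\Big\rfloor .$$
The hypothesis makes $a$ admissible in Proposition 3. Since $a\ge12$, rounding loses a factor of at most $13/12$, so $n^{1/4}\le D\le n^{1/3}$.

Use the names as responses, with $\phi=\psi/\sqrt D$ and $\theta^\star=L\sqrt D\,\theta(z)$. Then $\|\phi\|_2\le1$ and $\|\theta^\star\|_2\le LD^{3M-1}\le n^M$. The rewards $Lg_z$ are integers and take at most $D^3\le n$ values. Since $Q\ge n^{\rho/4}$, Proposition 2 applies. Averaging over $z$ gives one hard parameter. ∎

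**Proof of Corollary 2.** For the upper bound, take
$$c=\lfloor(C-4)/2\rfloor\ge2C/5,\qquad M=2\Big\lceil\frac{\log\log_2n}{\log(C/10)}\Big\rceil,\qquad m=\lfloor n^C/M\rfloor .$$
Then $4(\log_2n)^{2/M}\le2C/5\le c$. With $\delta=1/4$ we have $\zeta=O(n^2)$, so Theorem 1 gives error $O(M^2n^{2c+3-C})=o(1)$.

For the lower bound, take $\rho=5C$. For large $n$, we have $n^{\rho/4}/18\ge n^C$. The condition $3\Lambda(M,\rho)\le\log_2n$ holds up to $M=(1-o(1))\log\log n/\log(20C)$, and for such $M$ we have $n^M\le2^n$. Apply Theorem 2.

For fixed $M$, use the least admissible $c$ in Theorem 1. In Theorem 2, use $\rho=\lfloor\gamma_M(\log n/\log\log n)^{1/(M-1)}\rfloor$ with a sufficiently small constant $\gamma_M>0$. ∎

## Appendix B: Proofs for the Token-Level Reward Model

**Proof of Theorem 3.** The concatenated feature divided by $\sqrt H$ has norm at most $1$. The concatenated parameter multiplied by $\sqrt H$ has norm at most $BH$. Total rewards lie in $[-BH,BH]$, so Assumption 2 holds with the stated $V$. Apply Theorem 1 in dimension $dH$ with target error $\epsilon/(2BH)$. ∎

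**Proof of Theorem 4.** Apply Proposition 3 with
$$a=\Big\lfloor\frac{\log_2H}{(3M+1)(4\rho)^{M-1}}\Big\rfloor .$$
Then $D^{3M+1}\le H$. Since $a\ge12$ and $M\ge2$,
$$\log_2D\ge\frac{12\log_2H}{13(3M+1)}\ge\frac{\log_2H}{4M},$$
so $Q/18\ge N_0$.

Let the first $ML+1$ binary tokens encode a name $y$, and give these positions feature $0$. Follow them with $D$ blocks of $D^{3M-1}$ positions each. In block $i$, every position has feature $\psi_i(y)$, whichever token is emitted. This feature is a function of the current prefix. The total length is $ML+1+D^{3M}\le H$, and any remaining positions have feature $0$.

Since $|L\theta_i(z)|\le D^{3M-1}$, we can choose weights in $\{-1,0,1\}$ on block $i$ that sum to $L\theta_i(z)$. Every response with name $y$ then has reward $Lg_z(y)$. Proposition 2 gives the first claim.

For $K\le N_0$, each deployed policy is the output of an $M$-round learner with at most $N_0$ labels. Under the uniform secret, its expected gap is at least $1/3$. Summing over episodes and averaging over the secret gives the second claim. ∎

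**Proof of Corollary 3.** The upper bounds follow from Theorem 3 with $n=O(H)$.

For a budget $H^C$ with $C$ a positive integer, take $\rho=5MC$. Then $N_0\ge H^C$ for large $H$. As $M\to\infty$,
$$\log\big((3M+1)\Lambda(M,5MC)\big)=(1+o(1))M\log M .$$
Theorem 4 therefore applies with $M=(1-o(1))\log\log H/\log\log\log H$. For fixed $M$, choose $\rho$ as in the last step of the proof of Corollary 2, with $H$ in place of $n$. ∎

## Appendix C: Supporting Lemmas

**Lemma 1 (Growth of polynomial spaces).** Fix $\mathcal R$ and $x$, and write $h_s=h_s(\mathcal R,x)$. Let $n\ge4$ and $c\ge2$ be integers, let $\ell=\log_2n$, and suppose $h_s\le n$. Then:

1. $h_{cs}\le n^c$.
2. If $s\ge2\ell$, then $h_t\le n^c$ for every positive integer $t\le(s/\ell)^{c-1}$.

*Proof.* Products of $c$ elements of a basis of $\mathcal P_s$ span $\mathcal P_{cs}$. This proves the first claim.

For the second, let $f_1,\dots,f_e$ be a basis of the span of the functions $r_\theta(x,\cdot)$ with $\theta\in\mathcal R$. For $u\in\mathbb Z_{\ge0}^e$, write $f^u=\prod_if_i^{u_i}$. Order exponents by total degree and then lexicographically. Call $u$ *standard* if $f^u$, as a function on $\mathcal Y$, is not in the span of the earlier monomials. Exactly $h_t$ standard exponents have degree at most $t$.

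The standard exponents are closed under decreasing coordinates. Indeed, if $f^u$ is a combination of earlier monomials, multiplying that identity by $f^v$ shows the same for $f^{u+v}$.

A standard exponent has at most $\ell$ nonzero coordinates. Otherwise, choose $\lfloor\ell\rfloor+1\le s$ of them. The zero-one vectors supported on these coordinates would give more than $n$ standard exponents of degree at most $s$.

Put $b=\lfloor s/\ell\rfloor$, and truncate a standard $u$ to $\bar u_i=\min\{u_i,b\}$. The truncation is standard and has degree at most $b\ell\le s$. There are therefore at most $n$ possible truncations.

Fix one truncation, and let $g$ be the number of its coordinates equal to $b$. At least $(b+1)^g$ exponents lie below it, so $(b+1)^g\le n$. An exponent of degree at most $t$ with this truncation is determined by its values on those $g$ coordinates. The number of such exponents is at most
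$$t^g\le(b+1)^{(c-1)g}\le n^{c-1}.$$
Summing over truncations gives $h_t\le n^c$. ∎

**Lemma 2 (One address).** There is a gated game of depth $1$, width $4L+1$ and weight $3(L+1)$ with $2(L+1)$ values.

*Proof.* Identify $[Q]$ with $\{0,1\}^L$. For a name $(u,b)$ and a secret $(v,\beta)$, let $\tau$ be the Hamming distance between $u$ and $v$. Define
$$g_{(v,\beta)}(u,b)=(2\beta-1)b-3\tau(L+1+b).$$
This is linear in the $4L+1$ binary features $b$, $\mathbf 1\{u_i=\alpha\}$ and $b\,\mathbf 1\{u_i=\alpha\}$, for $i\in[L]$ and $\alpha\in\{0,1\}$. The weights are integers of magnitude at most $3(L+1)$. For a fixed secret, the payoff depends only on $(\tau,b)$, which bounds the number of values.

Call $\tau(L+1+b)$ the *key*. It does not depend on $\beta$, and a smaller key gives a strictly higher payoff. A positive key determines both $\tau$ and $b$, because $\tau b<L+1$. Equal positive keys therefore give equal payoffs, which proves (G2). The key is zero exactly when $u=v$, and then $b=\beta$ is strictly best. This proves (G1). ∎

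The last lemma places a game behind one more address. A wrong address exposes only a few coordinates of the inner game. A large penalty encodes which coordinates are exposed, so comparisons reveal the order of the penalties and nothing about the inner secret.

**Lemma 3 (Adding an address).** Suppose there is a gated game of depth $M$, width $w\ge3$ and integer weight $W\ge1$ with $V$ values. Let $q\ge w^2$ be a power of two, and let $t$ be an integer with $1\le t<w$ and $q^t\ge Q$. Then there is a gated game of depth $M+1$, width $q^4$ and weight $w^{2t+4}W$ with $V+w^{2t+1}$ values.

*Proof.* **Addresses.** Identify the $Q$ new addresses with distinct polynomials over $\mathbb F_q$ of degree at most $t$, evaluated at $w$ fixed distinct points. Each address is then a vector in $\mathbb F_q^w$, and two distinct addresses agree in at most $t$ positions.

**Subset weights.** Choose $\omega_1,\dots,\omega_w\in[w^{2t}]$ so that subsets of $[w]$ of size at most $t$ have distinct sums. This can be done greedily. The number $\omega_i$ must avoid the values $\sum_{j\in A}\omega_j-\sum_{j\in A'}\omega_j$, where $A,A'\subseteq[i-1]$, $|A|\le t$ and $|A'|\le t-1$. There are at most $w^t\cdot w^{t-1}<w^{2t}$ such values.

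**Payoff.** Put $U=w^{2t+2}$. For a new name $(u,y)$ and a new secret $(v,z)$, define
$$I=\{i:u_i=v_i\},\qquad F=\{i\in I:\psi_i(y)=1\},\qquad \mathrm{key}=(w-|I|)\Big(U+\sum_{i\in F}\omega_i\Big),$$
and set
$$g'_{(v,z)}(u,y)=\sum_{i\in F}\theta_i(z)-3wW\cdot\mathrm{key}.\tag{3}$$

**Linearity.** The payoff (3) is the inner product of the following features and weights, indexed by $i,j\in[w]$ and $\alpha,\beta\in\mathbb F_q$.

| Feature of $(u,y)$ | Weight under $(v,z)$ |
|---|---|
| $\psi_i(y)\mathbf 1\{u_i=\alpha\}$ | $\theta_i(z)\mathbf 1\{v_i=\alpha\}$ |
| $\mathbf 1\{u_j=\beta\}$ | $-3wWU\,\mathbf 1\{v_j\ne\beta\}$ |
| $\psi_i(y)\mathbf 1\{u_i=\alpha,\ u_j=\beta\}$ | $-3wW\omega_i\mathbf 1\{v_i=\alpha,\ v_j\ne\beta\}$ |

There are $2wq+(wq)^2\le q^4$ binary features. The weights are integers of magnitude at most $3wWU\le w^{2t+4}W$.

**Order.** The key is a nonnegative integer that depends on the secret only through $v$. It has three properties.

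(a) The key is zero exactly when $u=v$. In that case the payoff is $g_z(y)$.

(b) A smaller key gives a strictly higher payoff, because the first term of (3) has magnitude at most $wW$.

(c) Equal positive keys give equal payoffs. To see this, let $u\ne v$. Then $|F|\le|I|\le t<w$, so
$$(w-|I|)\sum_{i\in F}\omega_i\le wt\,w^{2t}<U .$$
Dividing the key by $U$ with remainder recovers $w-|I|$, and then $\sum_{i\in F}\omega_i$. That sum determines $F$, and hence the first term of (3).

By (a) and (b), the unique best name is $(v,z)$, which proves (G1).

For (G2), take two names, neither of which begins with the first $j$ secret addresses. If their keys differ or are equal and positive, (b) and (c) determine the sign from $v$ alone. Otherwise both names begin with $v$, so $j\ge2$. Neither inner name then begins with $(z_1,\dots,z_{j-1})$, and the sign is determined by (a) and by (G2) for the inner game.

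**Values.** Names with $u=v$ contribute at most $V$ values. Every other payoff is determined by the pair $(|I|,F)$, for which there are at most $w(w+1)^t\le w^{2t+1}$ choices. ∎
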